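# On Stabilization by Distributed Control Over Switching Networks: The Case of Unknown Outage Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some distributed observers converge over every uniformly jointly strongly connected directed network, with no knowledge of how long links may be down. We determine when a multi-channel linear plant can be *stabilized* in the same way. The controllers are linear and of any finite order, and each agent's gains depend only on its current in-neighbors. We construct such a controller for every marginally stable plant that is jointly stabilizable and detectable. If some agent is a pure relay, one exists if and only if local compensators can turn the plant into a cascade of such plants. For one sensing agent, one actuating agent, and at least one relay, this condition becomes a rank test, which the double integrator fails. With arbitrarily many agents it is undecidable.

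*Index Terms*: Distributed control, distributed observer, multi-channel systems, separation principle, switching networks.

## I. Introduction

A main use of distributed state estimation is feedback. This paper concerns the stabilization of a plant

$$\dot x=Ax+\sum_{i\in\mathcal N}B_iu_i\in\mathbb R^n,\qquad y_i=C_ix,\qquad i\in\mathcal N:=\{1,\dots,N\},\tag{1}$$

where $N\ge2$ and agent $i$ measures $y_i$ and applies $u_i$. An agent may lack an input or an output. An agent that lacks both is called a *relay*.

Two extreme cases are well understood. Without communication, linear time-invariant stabilization is possible exactly when the fixed modes are stable [2], which is a rank test [3]. Over a fixed strongly connected network, joint controllability and observability suffice [4]. Designs that need less global information are given in [5], [6].

Unreliable networks lie between these extremes, and here much is known about estimation. Distributed observers of the type introduced in [7] converge over jointly connected undirected networks for neutrally stable plants [8], [9]. Koo, Lee, and Shim [1] extended this to directed networks and to plants of polynomial growth, such as vehicular platoons, provided that $A$ commutes with the coupling matrices. In their result, *one* observer works over *all* uniformly jointly strongly connected networks. The designer needs no bound on the length of an outage. We call a design with this property *universal*.

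We are not aware of a corresponding result for the control of (1). The difficulty is that an agent cannot know the inputs applied by the others during an outage. In the consensus problems of [10], [11], each agent drives its own copy of the dynamics. The networked controllers of [13], [14] use a statistical model of the losses, and [13] shows that optimal estimation and control no longer separate without acknowledgments. Closest in spirit is [12], which treats a single state-feedback loop with an intermittent input. Its gain is independent of the interruptions for neutrally stable plants, but depends on them for the double integrator.

We consider linear controllers of any finite order in which each agent's gains depend only on its current in-neighbors. For jointly stabilizable and detectable plants, we prove the following.

1. Every marginally stable plant has a universal controller (Theorem 1).
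2. If some agent is a relay, a universal controller exists if and only if compensators that do not communicate can turn the plant into a cascade of marginally stable, stabilizable and detectable stages (Theorem 2).
3. If one agent only senses, one only actuates, and the others (at least one) are relays, the condition is that $A$ has no eigenvalue with positive real part and that
$$\operatorname{rank}\begin{bmatrix}A-\lambda I&B\\ C&O\end{bmatrix}\ge n+m_\lambda\tag{2}$$
for each eigenvalue $\lambda$ on the imaginary axis, where $m_\lambda$ is its algebraic multiplicity (Theorem 3).
4. The marginally stable matrices $A$ are the only ones that allow a universal controller for every such arrangement of sensors and actuators (Theorem 4). Thus the step from neutral stability to polynomial growth made in [1] does not survive feedback.
5. For general plants, no algorithm decides whether a universal controller exists (Theorem 5).

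The design in Theorem 1 is centralized. The negative results use directed links, and they do not cover protocols with time stamps or counters, such as those in [14], [15].

Section II fixes terminology, and Section III defines the controllers and the cascade structure. Section IV proves the results. Section V applies them to vehicles, and Section VI concludes.

*Notation:* We write $\operatorname{col}$ and $\operatorname{diag}$ for stacked and block diagonal matrices, $B:=[B_1\ \cdots\ B_N]$, and $C:=\operatorname{col}(C_1,\dots,C_N)$. The zero matrix is $O$, the $j$th unit vector is $\mathbf e_j$, and the all-ones vector is $\mathbf 1$. The set of eigenvalues of $A$ on the imaginary axis is $\Lambda$.

## II. Preliminaries

### A. Description of Communication Network

A *switching network* is a right-continuous, piecewise constant directed graph $\mathcal G(t)$ on $\mathcal N$ without self-loops. The edge $(j,i)$ means that agent $i$ hears agent $j$. Let $\mathcal N_i(t)$ be the set of agents that $i$ hears, and let $\mathcal A(t)=[a^{ij}(t)]$ be the $0$–$1$ adjacency matrix.

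**Definition 1.** A switching network is *uniformly jointly strongly connected* (UJSC) if there are $\Delta,T>0$ with the following property. The time axis is partitioned into intervals of length at least $\Delta$ on which the graph is constant. These are grouped into consecutive windows of length at most $T$, and the union of the graphs in each window is strongly connected. We call $\Delta$ a *dwell time*. $\square$

### B. Stability Definitions

A linear system with state $\chi$ is *exponentially stable* if $\|\chi(t)\|\le ce^{-r(t-\theta)}\|\chi(\theta)\|$ for some $c,r>0$, all solutions, and all $t\ge\theta\ge0$. A matrix $F$ is *marginally stable* if $e^{Ft}$ is bounded for $t\ge0$. This includes Hurwitz and neutrally stable matrices. A block triangular matrix with one marginally stable and one Hurwitz diagonal block is marginally stable. Plant (1) is *jointly stabilizable* if $(A,B)$ is stabilizable, and *jointly detectable* if $(C,A)$ is detectable.

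### C. Poles and Zeros

The *orders* of a rational matrix of normal rank $r$ at a point $\lambda$ are the orders of vanishing $\nu_1\le\dots\le\nu_r$ at $\lambda$ of the nonzero entries of its Smith–McMillan form. Poles have negative order. We use two standard facts about a realization $(A,B,C)$ [16, Ch. 6].

- **(F1)** Its controllable and observable part has one Jordan block at $\lambda$ of size $-\nu_k$ for each $\nu_k<0$. If the pole is at most simple, $\lambda$ is thus semisimple in that part, with multiplicity equal to the rank of the residue.
- **(F2)** If it has no uncontrollable or unobservable mode at $\lambda$, the left side of (2) equals $n+\#\{k:\nu_k\le0\}$.

## III. Problem Setup

### A. Considered Distributed Controller Model

Agent $i$ has a state $z_i$ of arbitrary finite dimension and runs

$$\begin{bmatrix}\dot z_i\\ u_i\end{bmatrix}=\sum_{j\in S\cup\{i\}}K^S_{ij}\begin{bmatrix}z_j\\ y_j\end{bmatrix},\qquad S=\mathcal N_i(t).\tag{3}$$

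The constant matrices $K_{ij}^S$ may be designed with full knowledge of the plant. Agents may transmit everything they hold, and may react differently to each set of neighbors. The coupling need not be diffusive.

Let $\chi:=\operatorname{col}(x,z_1,\dots,z_N)$. Define $\mathsf C_i$ by $\mathsf C_i\chi=\operatorname{col}(z_i,y_i)$, and let $\mathsf B_i$ be the matrix through which $\operatorname{col}(\dot z_i,u_i)$ enters $\dot\chi$. The closed loop is

$$\dot\chi=\Big(\operatorname{diag}(A,O)+\sum_{i\in\mathcal N}\ \sum_{j\in\mathcal N_i(t)\cup\{i\}}\mathsf B_iK_{ij}^{\mathcal N_i(t)}\mathsf C_j\Big)\chi.\tag{4}$$

### B. The Objective and Preliminary Observations

**Definition 2.** Controller (3) is *universal* if (4) is exponentially stable for every UJSC network on $\mathcal N$. The constants $c$ and $r$ may depend on the network. $\square$

Our objective is to characterize the plants that have a universal controller. We start with a decomposition that commutes with $A$. Let $\mathcal X_0$ be the real spectral subspace of $A$ associated with $\Lambda$, and let $\Pi$ be the spectral projection onto it. Let $\mathcal C_i$ be the controllable subspace of $(A,B_i)$, and let $\bar{\mathcal O}_i$ be the unobservable subspace of $(C_i,A)$.

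**Proposition 1.** Let (1) be jointly stabilizable and detectable, with $A$ marginally stable. There are projections $P_i,Q_i$ commuting with $A$ such that $P_iP_j=Q_iQ_j=O$ for $i\ne j$, and
$$\sum_iP_i=\sum_iQ_i=\Pi,\qquad \operatorname{im}P_i\subseteq\mathcal C_i,\qquad \bar{\mathcal O}_i\subseteq\ker Q_i.\qquad\square$$

*Proof:* Stabilizability gives $\mathcal X_0=\sum_i(\mathcal C_i\cap\mathcal X_0)$. Since $A$ is semisimple on $\mathcal X_0$, invariant subspaces there have invariant complements. We can therefore choose, one after another, invariant subspaces $\mathcal X_i\subseteq\mathcal C_i\cap\mathcal X_0$ whose direct sum is $\mathcal X_0$. Let $P_i$ project onto $\mathcal X_i$ along the other summands and $\ker\Pi$. The same construction for $(A^\top,C_i^\top)$ yields $Q_i^\top$. $\blacksquare$

### C. Marginal Cascade Structure

A *local compensator* is a controller $\operatorname{col}(\dot z_i,u_i)=\Gamma_i\operatorname{col}(z_i,y_i)$, $i\in\mathcal N$, which does not communicate. Its closed-loop matrix is $F=\operatorname{diag}(A,O)+\sum_i\mathsf B_i\Gamma_i\mathsf C_i$.

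Let $\{0\}=\mathcal V_0\subseteq\dots\subseteq\mathcal V_\ell$ be $F$-invariant subspaces, the last being the whole state space. *Stage $l$* of this chain is the following $N$-channel system:

- its state space is $\mathcal V_l/\mathcal V_{l-1}$, with the system matrix induced by $F$;
- agent $i$ may apply any input in $\mathcal V_l\cap\operatorname{im}\mathsf B_i$;
- agent $i$ measures $\mathsf C_i\chi$ modulo $\mathsf C_i\mathcal V_{l-1}$.

In other words, each agent uses only inputs that do not disturb higher stages and outputs that are not disturbed by lower stages.

**Definition 3.** Plant (1) *admits a marginal cascade* if there are a local compensator and a chain whose stages are all marginally stable, jointly stabilizable, and jointly detectable. $\square$

For instance, a jointly stabilizable and detectable plant that some local compensator makes marginally stable admits a cascade with one stage.

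## IV. Stabilizability Analysis

### A. A Universal Controller for Marginally Stable Plants

Assume the hypotheses of Proposition 1. As in [7], let the columns of $T_{io}$ be an orthonormal basis of $\bar{\mathcal O}_i^\perp$. Then $T_{io}^\top A=A_{io}T_{io}^\top$ and $C_i=C_{io}T_{io}^\top$ with $(C_{io},A_{io})$ observable. Choose $L_i$ so that $A_{io}-L_iC_{io}$ is Hurwitz, and $K_i$ so that $A+B_iK_i$ is Hurwitz on $\mathcal C_i$. Put $M_i:=\Pi-Q_i$ and
$$(o_1,\dots,o_{2N}):=(1,\dots,N,1,\dots,N).$$
Agent $i$ runs

$$\dot\zeta_i=A_{io}\zeta_i+L_i(y_i-C_{io}\zeta_i),\qquad \hat x_i=Q_iT_{io}\zeta_i+\omega_i,\tag{5a}$$
$$\dot\omega_i=A\omega_i+M_i\sum_{j\in\mathcal N_i(t)}(\hat x_j-\hat x_i),\tag{5b}$$
$$\dot p_i^k=\big(A-(2N+2)I\big)p_i^k+\sum_{j\in\mathcal N_i(t)}p_j^k+1_{\{i=o_k\}}\,p_i^{k-1},\quad k=1,\dots,2N,\tag{5c}$$
$$\dot\eta_i=(A+B_iK_i)\eta_i+\varepsilon P_ip_i^{2N},\qquad u_i=K_i\eta_i,\tag{5d}$$

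where $p_1^0:=\hat x_1$. The states $\omega_i$, $p_i^k$, $\eta_i$ are represented in bases of $\operatorname{im}M_i$, $\mathcal X_0$, $\mathcal C_i$, respectively. This controller has the form (3).

Equations (5a)–(5b) are a distributed observer with commuting coupling matrices, and they ignore the inputs. Equation (5d) is the dynamic compensation of [10]. The new element is (5c). Before the estimate $\hat x_1$ is used, it must travel twice around all agents, fading on the way. Control action can therefore occur only when the network has recently been good enough to contract the estimation error.

To quantify this, let $\Phi_j(t,\theta)$ be the transition matrix of the leader-following system
$$\dot f_i=\sum_{l\in\mathcal N_i(t)}(f_l-f_i)\quad(i\ne j),\qquad f_j\equiv0.$$
It is nonnegative, with row sums at most one. Put $D(t,\theta):=\max_j\|\Phi_j(t,\theta)\|_\infty$. Let $W(t,\theta)$ be the transition matrix of $\dot f=\mathcal A(t)f$. Repeated variation of constants shows that the forced response of (5c) is
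$$p_i^{2N}(t)=\int_0^th_i(t,\theta)e^{A(t-\theta)}\hat x_1(\theta)\,d\theta,$$
where
$$h_i(t,\theta):=e^{-(2N+2)(t-\theta)}\int\prod_{k=1}^{2N}W_{o_{k+1}o_k}(\tau_{k+1},\tau_k)\,d\tau_2\cdots d\tau_{2N}.\tag{6}$$
Here $o_{2N+1}:=i$, and the integral is over $\theta=\tau_1<\dots<\tau_{2N+1}=t$. Define the effective gain $\kappa_i(t):=\int_0^th_i(t,\theta)\,d\theta$.

**Proposition 2.** For every switching network, the following hold:

1. $0\le h_i(t,\theta)\le e^{-(t-\theta)}\big(1-D(t,\theta)\big)$. In particular, $\kappa_i\le1$.
2. $\int_0^tD(t,\theta)\kappa_i(\theta)\,d\theta\le1$.
3. If the network is UJSC, then $D(t,\theta)$ decays exponentially in $t-\theta$, and $\kappa_i(t)$ has a positive lower bound for $t\ge(2N+1)NT$. These bounds depend only on $N,T,\Delta$, and not on the choice of time origin. $\square$

*Proof:* 1) The entries of $W(t,\theta)$ lie in $[0,e^{N(t-\theta)}]$, and its diagonal entries are at least one. By the composition rule, $W_{lk}(t,\tau)W_{kj}(\tau,\theta)\le W_{lj}(t,\theta)$. In particular, no entry decreases when the time interval is enlarged.

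Fix $j\ne l$. Since $o_j=j$ and $o_{N+l}=l$, the factors $k=j,\dots,N+l-1$ in (6) have product at most $W_{lj}(t,\theta)$. The other factors have product at most $e^{N(t-\theta)}$, and the domain of integration has volume at most $e^{t-\theta}$. Hence
$$h_i(t,\theta)\le e^{-(t-\theta)}e^{-N(t-\theta)}W_{lj}(t,\theta).$$
Now set $f_j:=1$ and $f_k(t):=1-(\Phi_j(t,\theta)\mathbf 1)_k$ for $k\ne j$. Then $f(\theta)=\mathbf e_j$ and $\dot f\ge(\mathcal A-NI)f$ componentwise. By comparison, $e^{-N(t-\theta)}W_{lj}(t,\theta)\le f_l(t)$. Minimizing over $j\ne l$ proves the claim.

2) Since $D(t,\theta-\tau)\le D(t,\theta)D(\theta,\theta-\tau)$, statement 1) bounds the integral by
$$\int_0^te^{-\tau}\int_\tau^t\big(D(t,\theta)-D(t,\theta-\tau)\big)\,d\theta\,d\tau\le\int_0^\infty\tau e^{-\tau}d\tau=1.$$

3) An interval of length $NT$ contains $N-1$ whole windows. In each window, every nonempty proper set of agents has an outgoing edge that lasts at least $\Delta$. So all entries of $W(t,\theta)$ are at least $\alpha_0:=\min\{1,\Delta\}^{N-1}$ when $t-\theta\ge NT$. The comparison in 1) gives $D(\theta+NT,\theta)\le1-\alpha_0e^{-N^2T}$, and exponential decay follows. To bound $\kappa_i$ from below, keep only the part of the integral where every $\tau_{k+1}-\tau_k$ lies in $[NT,NT+T/2]$. $\blacksquare$

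Statement 2) involves no connectivity constant. This permits a small-gain argument that is uniform over all networks.

**Theorem 1.** Let (1) be jointly stabilizable and detectable, with $A$ marginally stable. There is $\varepsilon^*>0$ such that controller (5) is universal for every $\varepsilon\in(0,\varepsilon^*]$. Moreover, there is a constant $c$ such that $\|\chi(t)\|\le c\|\chi(\theta)\|$ for all $t\ge\theta$ and every switching network, connected or not. $\square$

*Proof:* Shift the initial time to $0$ and let $\varepsilon\le1/2$. Put $\rho:=\|\chi(0)\|$ and $\bar\chi(t):=\sup_{[0,t]}\|\chi\|$. Note that $e^{At}$ is bounded on $\mathcal X_0$ for all real $t$.

Below, $c$ and $\mu$ denote positive constants that depend neither on $\varepsilon$ nor on the network. We write $\delta(t)$ for any nonnegative function that is bounded by such a constant and that, for UJSC networks, tends to zero at a speed depending only on $\varepsilon,T,\Delta$. Put
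$$E_i(t,\theta):=\exp\Big(-\varepsilon\int_\theta^t\kappa_i\Big),\qquad\text{so that}\quad\int_0^tE_i(t,\theta)\,\varepsilon\kappa_i(\theta)\,d\theta\le1.$$
By Proposition 2, the functions $D(t,0)$ and $\int_0^tD(t,\theta)e^{-\mu\theta}d\theta$ are of type $\delta$, and the same holds with $E_i$ in place of $D$. The type $\delta$ is preserved by integration against the kernels $e^{-(t-\theta)}$, $h_i(t,\theta)/\kappa_i(t)$ (taken as zero if $\kappa_i(t)=0$), and $E_i(t,\theta)\varepsilon\kappa_i(\theta)$. Indeed, each has total mass at most one, and each decays exponentially in $t-\theta$ for large $t$ when the network is UJSC.

*Step 1: control action.* Let $\xi:=x-\sum_i\eta_i$. Then
$$\dot\xi=A\xi+v,\qquad v:=-\varepsilon\sum_iP_ip_i^{2N}.$$
In the variables $e^{-At}p_i^k$, the matrix of (5c) has nonnegative off-diagonal entries and row sums below $-1$. Its free response is therefore $O(\rho e^{-t})$. For $\xi_i:=e^{-At}P_i\xi$ we obtain
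$$\dot\xi_i(t)=e^{-At}P_iv(t)=-\varepsilon\int_0^th_i(t,\theta)e^{-A\theta}P_i\hat x_1(\theta)\,d\theta+O(\rho e^{-t}),\tag{7}$$
$$\|\dot\xi_i(t)\|+\|P_iv(t)\|\le c\varepsilon\kappa_i(t)\bar\chi(t)+c\rho e^{-t}.\tag{8}$$

*Step 2: local variables.* Let $w$ collect $(I-\Pi)\xi$, all $\eta_i$, and all $\tilde\zeta_i:=\zeta_i-T_{io}^\top x$. The first component decays autonomously, and
$$\dot\eta_i=(A+B_iK_i)\eta_i-P_iv,\qquad \dot{\tilde\zeta}_i=(A_{io}-L_iC_{io})\tilde\zeta_i-T_{io}^\top\sum_jB_jK_j\eta_j.$$
Thus $w$ obeys a fixed Hurwitz system driven by $v$, and (8) gives
$$\|w(t)\|\le c\varepsilon\bar\chi(t)+c\rho e^{-\mu t}.\tag{9}$$

*Step 3: estimation errors.* Let $e_{ij}:=e^{-At}Q_j(\hat x_i-\xi)$. Since $Q_j=Q_jT_{jo}T_{jo}^\top$ and $Q_jM_j=O$, we have $\|e_{jj}\|\le c\|w\|$. For $i\ne j$, we have $Q_jM_i=Q_j$, so
$$\dot e_{ij}=\sum_{l\in\mathcal N_i(t)}(e_{lj}-e_{ij})-e^{-At}Q_jv.$$
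Apply variation of constants with $\Phi_j$. The input $e_{jj}(\theta)$ enters $e_{ij}(t)$ with the nonnegative weight $\sum_{l\ne j}\Phi_j(t,\theta)_{il}\,a^{lj}(\theta)$. This weight is at most $D(t,\theta)$, and its integral over $[0,t]$ is $1-(\Phi_j(t,0)\mathbf 1)_i\le1$. The input $v$ contributes at most $c\int_0^tD(t,\theta)\|v(\theta)\|\,d\theta$. By (8), (9), and statement 2) of Proposition 2,
$$\|e_{ij}(t)\|\le c\varepsilon\bar\chi(t)+\rho\delta(t).\tag{10}$$

*Step 4: plant state.* We have $e^{-A\theta}P_i\hat x_1(\theta)=\xi_i(\theta)+P_i\sum_je_{1j}(\theta)$. Hence (7) reads
$$\dot\xi_i=-\varepsilon\kappa_i\xi_i+r_1+r_2+O(\rho e^{-t}),$$
where $r_1$ contains the errors $e_{1j}$ and
$$r_2(t):=\varepsilon\int_0^th_i(t,\theta)\big(\xi_i(t)-\xi_i(\theta)\big)d\theta.$$
By (10), $\|r_1\|\le\varepsilon\kappa_i(c\varepsilon\bar\chi+\rho\delta)$. So $r_1$ contributes at most $c\varepsilon\bar\chi+\rho\delta$ to $\xi_i$.

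Since $h_i(t,\theta)\le e^{-(t-\theta)}$, we have $\|r_2(t)\|\le\varepsilon\int_0^te^{-(t-\tau)}\|\dot\xi_i(\tau)\|\,d\tau$. Also, $E_i(t,\theta)\le E_i(t,\tau)e^{(\theta-\tau)/2}$ for $\tau\le\theta$. Exchanging the order of integration and using (8) yields
$$\int_0^tE_i(t,\theta)\|r_2(\theta)\|\,d\theta\le2\varepsilon\int_0^tE_i(t,\tau)\|\dot\xi_i(\tau)\|\,d\tau\le c\varepsilon\bar\chi(t)+\rho\delta(t).$$
Therefore $\xi_i$ satisfies a bound of the form (10).

*Step 5: conclusion.* The variables $x,\eta_i,\zeta_i,\omega_i,\hat x_i$ are linear functions of $w,\xi_i,e_{ij}$ with bounded coefficients. The $p_i^k$ are exponentially fading filters of $\hat x_1$. Hence there is $c_0\ge1$, independent of $\varepsilon$ and of the network, with
$$\|\chi(t)\|\le c_0\varepsilon\bar\chi(t)+\rho\delta(t),\qquad\delta\le c_0.$$
Let $\varepsilon\le\varepsilon^*:=1/(8c_0^2)$. Taking suprema gives $\bar\chi\le2c_0\rho$, which is the second claim. Substituting back gives $\|\chi(t)\|\le(1/4+\delta(t))\rho$. For a UJSC network, the norm thus halves after a time that does not depend on the initial time. Exponential stability follows. $\blacksquare$

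**Remark 1.** The threshold $\varepsilon^*$ is independent of the network, but the decay rate is not. The lower bound on $\kappa_i$ in Proposition 2 is exponentially small in $T$, and we make no claim that the rate is optimal. $\square$

### B. Necessary and Sufficient Condition for Stabilizability

**Proposition 3.** A plant that admits a marginal cascade has a universal controller. $\square$

*Proof:* Apply the local compensator, and run one controller from Theorem 1 for each stage. In the controller of stage $l$, agent $i$ takes as its measurement a linear function of $\mathsf C_i\chi$ with kernel $\mathsf C_i\mathcal V_{l-1}$. It injects its input, which lies in $\mathcal V_l\cap\operatorname{im}\mathsf B_i$, through $\mathsf B_i$. The result has the form (3).

The controllers of stages above $l$ do not see $\mathcal V_l$, and the others act only within $\mathcal V_l$. So the closed loop is block triangular, with the closed loops of the stages on the diagonal and bounded off-diagonal blocks. It is exponentially stable for every UJSC network. $\blacksquare$

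For the converse, fix a controller (3) and any $\Delta>0$. We need only a weak form of universality.

**Assumption 1.** System (4) is exponentially stable for every periodic UJSC network with dwell time $\Delta$. $\square$

Let $F$ be the matrix of (4) for the empty graph. It is the closed-loop matrix of a local compensator. Let $F_e$ be the matrix for the graph whose only edge is $e$, where $e$ ranges over the edges $(i,N)$ and $(N,i)$ with $i<N$. Call a subspace *common* if it is invariant under $F$ and all $F_e$. The next proof uses a classical trace argument for irreducible matrix semigroups (cf. [17]).

**Proposition 4.** Let Assumption 1 hold, and let $\mathcal U'\subseteq\mathcal U$ be common subspaces.

1. If no common subspace lies strictly between them, then $F$ is marginally stable on $\mathcal U/\mathcal U'$.
2. If $(F_e-F)\mathcal U\subseteq\mathcal U'$ for all $e$, then $F$ is Hurwitz on $\mathcal U/\mathcal U'$. $\square$

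*Proof:* All maps are taken on $\mathcal U/\mathcal U'$, which we may assume nonzero.

1) Let $\mathfrak A$ be the span of all finite products of maps $e^{Ft}$ and $e^{F_et}$ with $t\ge0$. It is an algebra with identity, and it has no nontrivial invariant subspace. Let $\mathfrak S$ be the set of those products in which all durations are at least $\Delta$ and every $F_e$ occurs. A linear functional that vanishes on $\mathfrak S$ vanishes for all durations, including zero, by analyticity. Hence $\mathfrak S$ spans $\mathfrak A$.

Each element of $\mathfrak S$ is the transition map over one period of a network covered by Assumption 1, so its spectral radius is below one. In particular,
$$|\operatorname{tr}(e^{Ft}S)|\le\dim(\mathcal U/\mathcal U'),\qquad S\in\mathfrak S,\ t\ge\Delta.\tag{11}$$
The set $\{X\in\mathfrak A:\operatorname{tr}(XY)=0\ \text{for all }Y\in\mathfrak A\}$ is an ideal. Its elements are nilpotent, since all their powers have zero trace. By Engel's theorem their common kernel is nonzero. This kernel is $\mathfrak A$-invariant, so it is the whole space, and the ideal is zero. Therefore the functionals $\operatorname{tr}(\,\cdot\,S)$, $S\in\mathfrak S$, span the dual of $\mathfrak A$, and (11) shows that $e^{Ft}$ is bounded.

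2) Cycling through the edges $e$ gives an exponentially stable system. On the quotient, its matrix is constantly $F$. $\blacksquare$

A chain of common subspaces need not define stages that the agents can sense individually. A relay makes it possible to repair this.

**Proposition 5.** If Assumption 1 holds and agent $N$ is a relay, then the plant admits a marginal cascade. $\square$

*Proof:* Take a maximal chain $\{0\}=\mathcal U_0\subset\dots\subset\mathcal U_\ell$ of common subspaces. Let $\mathcal V_l\subseteq\mathcal U_l$ be the smallest $F$-invariant subspace containing $\mathcal U_l\cap\operatorname{im}\mathsf B_i$ for every $i$.

An edge $e$ changes only the equations of its receiver $i$. Hence
$$(F_e-F)\mathcal U_l\subseteq\mathcal U_l\cap\operatorname{im}\mathsf B_i\subseteq\mathcal V_l.$$
So $\mathcal V_l$ is common, and $F$ is Hurwitz on $\mathcal U_l/\mathcal V_l$ by Proposition 4. We claim that $\mathcal V_0\subseteq\dots\subseteq\mathcal V_\ell\subseteq\mathcal U_\ell$ is a marginal cascade. Its last stage is Hurwitz. Consider stage $l\le\ell$.

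*Marginal stability.* The map $F$ is Hurwitz on $\mathcal U_{l-1}/\mathcal V_{l-1}$ and marginally stable on $\mathcal U_l/\mathcal U_{l-1}$. It is thus marginally stable on $\mathcal U_l/\mathcal V_{l-1}$, which contains the stage.

*Stabilizability.* Since $\mathcal V_l\cap\operatorname{im}\mathsf B_i=\mathcal U_l\cap\operatorname{im}\mathsf B_i$, the stage is jointly controllable by the definition of $\mathcal V_l$.

*Detectability.* Because agent $N$ is a relay, the state space is the direct sum of the $F$-invariant subspaces $\mathcal Z:=\operatorname{im}\mathsf B_N$ and $\mathcal Z':=\ker\mathsf C_N$. For $i<N$, we have $\operatorname{im}\mathsf B_i\subseteq\mathcal Z'$ and $\mathsf C_i\mathcal Z=\{0\}$. Each generator of $\mathcal V_{l-1}$ lies in one summand, so
$$\mathcal V_{l-1}=(\mathcal V_{l-1}\cap\mathcal Z)\oplus(\mathcal V_{l-1}\cap\mathcal Z').\tag{12}$$

Let $\mathcal W\subseteq\mathcal V_l$ be the preimage of the unobservable subspace of the stage. Let $\chi\in\mathcal W$, and let $e$ join agents $i$ and $N$. There are $\chi_i,\chi_N\in\mathcal V_{l-1}$ with $\mathsf C_i\chi=\mathsf C_i\chi_i$ and $\mathsf C_N\chi=\mathsf C_N\chi_N$. Let $\chi'$ be the $\mathcal Z'$-part of $\chi_i$ plus the $\mathcal Z$-part of $\chi_N$. By (12), $\chi'\in\mathcal V_{l-1}$, and it agrees with $\chi$ under both $\mathsf C_i$ and $\mathsf C_N$. Since $F_e-F$ reads only these two quantities,
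$$(F_e-F)\chi=(F_e-F)\chi'\in\mathcal V_{l-1}.$$
Thus $\mathcal W$ is common, and $F$ is Hurwitz on $\mathcal W/\mathcal V_{l-1}$ by Proposition 4. $\blacksquare$

Propositions 3 and 5 give the main characterization.

**Theorem 2.** Suppose that some agent is a relay. Then the following are equivalent:

1. The plant has a universal controller.
2. Some controller (3) satisfies Assumption 1.
3. The plant admits a marginal cascade. $\square$

In particular, prior knowledge of the dwell time does not enlarge the class of stabilizable plants.

### C. Verifiable Conditions

Call the plant *non-collocated* if no agent has both an input and an output. For such plants, the cascade can be read from the transfer matrix $H(s):=C(sI-A)^{-1}B$. Let $\mathcal R$ be the ring of real rational functions with no pole in $\Lambda$. It is a principal ideal domain.

**Definition 4.** A *triangular form* of the plant is a block upper triangular matrix $G=\alpha H\beta$, possibly with rectangular or empty blocks, such that:

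1. $\alpha$ and $\beta$ have entries in $\mathcal R$;
2. each row of $\alpha$ involves the outputs of only one agent, and each column of $\beta$ the inputs of only one agent;
3. for each $\lambda\in\Lambda$, the diagonal blocks $G_{ll}$ have at most a simple pole at $\lambda$, and $\sum_l\operatorname{rank}\operatorname{Res}_\lambda G_{ll}=m_\lambda$. $\square$

**Proposition 6.** A non-collocated plant admits a marginal cascade if and only if it has a triangular form and $A$ has no eigenvalue with positive real part. $\square$

*Proof:* ($\Leftarrow$) After multiplying $\alpha$ and $\beta$ by a unit of $\mathcal R$, we may assume that they are strictly proper with all poles at $-1$. Realize each row of $\alpha$ and each column of $\beta$ by a Hurwitz filter at the agent concerned. This is a local compensator. Its matrix $F$ has the same eigenvalues as $A$ in the closed right half-plane, counted with multiplicity, and the transfer matrix between the new inputs and outputs is $G$.

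Let $\mathcal V_l$ be the subspace reachable from input blocks $1,\dots,l$, and complete the chain with the whole space. Output block $l$ vanishes on $\mathcal V_{l-1}$ by triangularity. So the $l$th input and output blocks are available in stage $l$, and their transfer matrix there is $G_{ll}$. By (F1) and condition 3), the controllable and observable parts of these realizations exhaust the multiplicity of every $\lambda\in\Lambda$, and $\lambda$ is semisimple in each. All other eigenvalues of all stages have negative real part. Hence the chain is a marginal cascade.

($\Rightarrow$) We first modify the cascade so that each agent's own dynamics is Hurwitz.

Let agent $i$ have no output. Then $\mathsf C_i\chi=z_i$ evolves autonomously under $F$. So $\mathsf C_i\mathcal V_l/\mathsf C_i\mathcal V_{l-1}$ is a quotient of stage $l$ that agent $i$ measures fully and that only agent $i$ actuates. It is stabilizable, and a static feedback from this agent's stage output to its stage input makes it Hurwitz.

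Dually, let agent $i$ have an output and hence no input. Then $\operatorname{im}\mathsf B_i$ is the $F$-invariant space of $z_i$. The image of $\mathcal V_l\cap\operatorname{im}\mathsf B_i$ in stage $l$ is an invariant subspace that agent $i$ actuates fully and that only agent $i$ sees. It is detectable, and a static output injection by this agent makes it Hurwitz.

Each modification adds to $F$ a local term that vanishes on $\mathcal V_{l-1}$ and has image in $\mathcal V_l$. It therefore preserves the chain and leaves the other stages unchanged. In stage $l$ it is a static output feedback, so stabilizability and detectability persist. It also replaces one diagonal block of a block triangular, marginally stable matrix by a Hurwitz block, so marginal stability persists. After doing this for all $i$ and $l$, every agent's own dynamics is Hurwitz.

The matrix $F$ is block triangular, with $A$ and the agents' matrices on the diagonal. Hence $A$ has no eigenvalue with positive real part, and each $\lambda\in\Lambda$ has multiplicity $m_\lambda$ in $F$.

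Now retain only the stage inputs of agents without outputs, and the stage outputs of the other agents. The discarded inputs lie in Hurwitz invariant subspaces, and the discarded outputs factor through Hurwitz quotients. So each stage remains stabilizable and detectable. The retained transfer matrix is block upper triangular and equals $\alpha H\beta$, where $\alpha$ and $\beta$ are the agents' stable filters. By (F1), $\operatorname{rank}\operatorname{Res}_\lambda G_{ll}$ is the multiplicity of $\lambda$ in stage $l$, and the pole is at most simple. This gives condition 3). $\blacksquare$

**Theorem 3.** Let (1) be non-collocated, jointly stabilizable and detectable, and let some agent be a relay. If a universal controller exists, then $A$ has no eigenvalue with positive real part and (2) holds for all $\lambda\in\Lambda$. The converse holds if only one agent has inputs and only one has outputs. $\square$

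*Proof:* We use Theorem 2 and Proposition 6. Fix $\lambda\in\Lambda$, put $m:=m_\lambda$, and let $\nu_1\le\dots\le\nu_r$ be the orders of $H$ at $\lambda$. By (F1), the negative orders sum to $-m$. By (F2), condition (2) says that at least $m$ orders are nonpositive.

Suppose that $G$ is a triangular form. In each diagonal block, select a largest square submatrix with invertible residue. Together these give an $m\times m$ minor of $G$ with a pole of order $m$. By the Cauchy–Binet formula, $r\ge m$ and $\nu_1+\dots+\nu_m\le-m$. Since all the negative orders together sum to $-m$, none of $\nu_1,\dots,\nu_m$ is positive.

Conversely, suppose that (2) holds. For $\lambda\in\Lambda$ with $\operatorname{Im}\lambda\ge0$, let $q$ be its minimal polynomial over $\mathbb R$. Let $J_k$ be the upper triangular nilpotent Jordan block of size $k$. Form an $r\times r$ block diagonal matrix $\Theta_\lambda$ from

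- a block $(qI-J_k)^{-1}$ for each negative order $-k$;
- an entry $q^\nu$ for each positive order $\nu$;
- ones in the remaining places.

Condition (2) says exactly that these blocks fit. The orders of $(qI-J_k)^{-1}$ at $\lambda$ are $-k,0,\dots,0$. So $\Theta_\lambda$ has the orders of $H$ at $\lambda$ and $\bar\lambda$, and it is regular and invertible at the other points of $\Lambda$.

The product $\Theta$ of all $\Theta_\lambda$ thus has the orders of $H$ throughout $\Lambda$. By the Smith–McMillan form over $\mathcal R$, we have $\Theta=\alpha H\beta$ for some $\alpha,\beta$ over $\mathcal R$. The matrix $\Theta$ is upper triangular, exactly $m_\lambda$ of its diagonal entries have a pole at $\lambda$, and these poles are simple. With one sensing and one actuating agent, condition 2) of Definition 4 is automatic. So $\Theta$ is a triangular form. $\blacksquare$

The next two proofs use an elementary bound. If a rational matrix $G'$ is block triangular and its diagonal blocks have at most simple poles at $\lambda$, then
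$$\sum_l\operatorname{rank}\operatorname{Res}_\lambda G'_{ll}\le\sum_l\operatorname{rank}G'_{ll}\le\operatorname{rank}G',\tag{13}$$
where the last two ranks are normal ranks.

**Theorem 4.** Fix $A$. A universal controller exists for every $N$ and every jointly stabilizable and detectable choice of $B_i,C_i$ if and only if $A$ is marginally stable. $\square$

*Proof:* Sufficiency is Theorem 1. For necessity, give each real Jordan block of $A$ its own scalar actuating agent and its own scalar sensing agent, making the block controllable and observable. Add a relay. By Theorem 2 and Proposition 6, $A$ has no eigenvalue with positive real part, and a triangular form $G$ exists.

Since $H$ is diagonal, $G$ is, up to permutations, a direct sum of block triangular matrices of rank at most one, one for each real Jordan block. Only those belonging to $\lambda$ can have a pole at $\lambda$. By (13), $m_\lambda$ is at most the number of Jordan blocks at $\lambda$. So every $\lambda\in\Lambda$ is semisimple. $\blacksquare$

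### D. Undecidability in General

One might hope to extend (2) to several sensors and actuators by ranging over subsets of agents, as in the fixed-mode test [3]. We show that no effective test exists. In this subsection $\Lambda=\{0\}$, so $\mathcal R$ consists of the real rational functions that are regular at $0$.

The following fact comes from Denef's elliptic curve method [18], which Moret-Bailly [19] applied to local rings. A proof is given in the Appendix.

**Proposition 7.** The values $Y(0)$ taken by the solutions $(Y,Z)\in\mathcal R^2$ of $(1+s^2)Y^2=Z+s^2Z^3$ are exactly the integers. $\square$

**Theorem 5.** No algorithm decides, given $N$ and rational matrices $A,B_i,C_i$, whether a universal controller exists. This remains true for non-collocated, jointly controllable and observable plants with a relay, whose eigenvalues are $0$ and $-1$, and whose Jordan blocks at $0$ all have size one except for a single block of size two. $\square$

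*Proof:* It is undecidable whether a polynomial $f$ with integer coefficients has an integer zero [20]. By Proposition 7, it has one exactly when the equations
$$(1+s^2)Y_k^2=Z_k+s^2Z_k^3\quad(k=1,2,\dots),\qquad f(Y_1,Y_2,\dots)=sX$$
have a solution in $\mathcal R$, with one pair $(Y_k,Z_k)$ for each variable of $f$.

*Step 1: bilinear equations.* Introduce further unknowns to make all equations quadratic, and collect the unknowns in a vector $a$. Take a second vector $b$, add the equations $a=b$, and replace each product $a_ia_j$ by $b_ia_j$. Then append to both vectors a last component that occurs in no equation. The system becomes
$$[\,1\ \ b^\top]\,\Xi_k\operatorname{col}(1,a)=0,\qquad k=1,\dots,\bar k,$$
with $d\times d$ matrices $\Xi_k$ over $\mathbb Z[s]$. Define
$$\Psi_0:=\operatorname{diag}\Big(\frac1{s^2},0,\dots,0,\frac1{s+1}\Big),\qquad \Psi_k:=\frac{\operatorname{diag}(1,sI)\,\Xi_k\operatorname{diag}(1,sI)}{(s+1)^g},$$
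with $g$ large enough for strict properness. Then $f$ has an integer zero if and only if:

> $(*)$ There are a row $\phi$ and a column $\psi$ over $\mathcal R$, whose first entries have simple zeros at $0$, such that $\phi\Psi_k\psi=0$ for $k=0,\dots,\bar k$.

Indeed, scaling by units gives $\phi=[\,s\ \ b^\top]$ and $\psi=\operatorname{col}(s,a)$. The equation for $k=0$ involves only the appended components and can always be met.

*Step 2: the plant.* Take actuating agents $0,\dots,\bar k$ and distinct sensing agents $0,\dots,\bar k$, each with $d$ channels, and one relay. Let the plant be a minimal realization of
$$y_0=\Psi_0u_0+\frac1{s+1}\sum_{k\ge1}u_k,\qquad y_k=\Psi_ku_0+\frac1su_k\quad(k\ge1).$$
It can be computed over $\mathbb Q$, and it has the stated properties, with $m_0=2+\bar kd$. By Theorem 2 and Proposition 6, it remains to show that $(*)$ holds exactly when a triangular form exists.

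*Step 3: $(*)$ gives a triangular form.* For $k\ge1$, choose a matrix $S_k$, invertible over $\mathcal R$, whose first column is annihilated by $\phi$ and has $\Psi_k\psi$ as a multiple. This is possible because $\phi\Psi_k\psi=0$, $d\ge2$, and $\mathcal R$ is a principal ideal domain. Use two blocks:

| | Block 1 | Block 2 |
|---|---|---|
| Actuator $0$ | $\psi$ | $\mathbf e_1$ |
| Actuator $k\ge1$ | first column of $S_k$ | other columns of $S_k$ |
| Sensor $0$ | $\mathbf e_1^\top$ | $\phi$ |
| Sensor $k\ge1$ | first row of $S_k^{-1}$ | other rows of $S_k^{-1}$ |

Then $G_{21}=O$. The blocks $G_{11}$ and $G_{22}$ have simple poles at $0$, with invertible diagonal residues of sizes $1+\bar k$ and $1+\bar k(d-1)$. These sizes add up to $m_0$.

*Step 4: a triangular form gives $(*)$.* Let $G^k$ be the submatrix formed by the rows of sensor $k$ and the columns of actuator $k$. Only these submatrices have poles at $0$. Let $r_{kl}$ be the rank of the residue of the $l$th diagonal block of $G^k$. By (13), $\sum_lr_{0l}\le2$, and $\sum_lr_{kl}\le d$ for $k\ge1$. The total is $2+\bar kd$, so all these are equalities.

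The matrix $G^0$ is a regular matrix plus $s^{-2}$ times a matrix of rank at most one. Hence $r_{0l}\le1$, and there are blocks $l<l'$ with $r_{0l}=r_{0l'}=1$. Each of them contains a row of sensor $0$ and a column of actuator $0$ whose first entries have orders at $0$ summing to one. Let $\psi$ be that column of block $l$, and let $\phi$ be that row of block $l'$. Both first entries have order at most one. Triangularity gives $\phi\Psi_0\psi=0$, which forces the two orders to sum to at least two. So both equal one.

Fix $k\ge1$. Let $\mathcal U\subseteq\mathbb R(s)^d$ be the span of the columns of actuator $k$ in blocks up to $l$. Let $\mathcal Y$ be the common kernel of the rows of sensor $k$ in blocks after $l$. Triangularity gives
$$\mathcal U\subseteq\mathcal Y,\qquad\Psi_k\psi\in\mathcal Y,\qquad\phi\,\mathcal U=\{0\}.$$
By (13), $\dim\mathcal U\ge\sum_{j\le l}r_{kj}$ and $\dim\mathcal Y\le d-\sum_{j>l}r_{kj}$. These two bounds coincide, so $\mathcal U=\mathcal Y$. Hence $\phi\Psi_k\psi=0$. $\blacksquare$

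## V. Illustrative Example

Consider one vehicle of the platoon in [1], now with an acceleration input:
$$\dot p=v,\qquad\dot v=u,\qquad y=p.$$
Agent 1 is a roadside sensor that measures $y$. Agent 2 is on board and applies $u$.

*Two agents.* Choose $K$ and $L$ so that $A+BK$ and $A-LC$ are Hurwitz. Let agent 1 run $\dot\zeta=(A-LC)\zeta+Ly$, and let agent 2 run
$$\dot\eta=(A-LC)\eta+Bu,\qquad\dot{\hat x}=A\hat x+Bu+a^{21}(t)(\zeta+\eta-\hat x),\qquad u=K\hat x.$$
The signal $\zeta+\eta-x$ decays with the matrix $A-LC$. It drives $\hat x-x$ through the matrix $A-a^{21}(t)I$. For a UJSC network this system is exponentially stable, because $\int a^{21}$ grows linearly while $e^{At}$ grows polynomially. The controller is therefore universal. This shows that the relay hypothesis cannot be dropped from Theorems 2 and 3.

*Adding a relay.* Let a third agent join, with no sensor and no actuator. A UJSC network may now route all messages through it. For $u=0$, the observer of [1, Thm. 3] is still universal, since its coupling matrices $O,I,I$ commute with $A$. For control, however, the left side of (2) is $3$ and the right side is $4$. By Theorem 3, every controller (3), of whatever order, fails over some UJSC network. By Theorem 2, this network can be taken periodic, with any prescribed dwell time. Measuring $v$ as well does not help, because the matrix in (2) has only three columns.

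The obstruction lies in not knowing $T$. If both $T$ and $\Delta$ are known, the errors $\tilde p,\tilde v$ of agent 2 in that observer have a known finite gain from $u$. The feedback $u=-\varepsilon^2\hat p-2\varepsilon\hat v$ gives
$$u=-\frac{s^2}{(s+\varepsilon)^2}\big(\varepsilon^2\tilde p+2\varepsilon\tilde v\big),$$
which has gain $O(\varepsilon)$. So it stabilizes the vehicle for small $\varepsilon$.

*Changing the plant.* With drag, $\dot v=-v+u$, the plant is marginally stable and Theorem 1 applies. Without drag, a side channel $\dot x'=-x'+u'$, $y'=x'$ from agent 2 to agent 1 also restores universality. Both sides of (2) then equal $5$.

*The platoon.* For three vehicles with acceleration inputs, the left side of (2) is at most $9$, whereas $n+m_0=12$. If the sensing agents are distinct from the actuating ones and a relay is present, no choice of measurements permits a universal controller.

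## VI. Conclusion

For linear controllers whose gains depend on the current in-neighbors, we characterized universal stabilizability over directed networks that contain a relay. Such networks suffice to make a marginally stable, jointly stabilizable and detectable plant exponentially stable. Beyond this, they can stabilize only plants that local compensators turn into cascades of such plants. The condition is a rank test for one sensing and one separate actuating agent, and it is undecidable in general. It remains open how the characterization changes for undirected networks or without a relay, and whether Theorem 1 can be achieved by a decentralized design.

## Appendix

*Proof of Proposition 7:* Let $\mathcal E$ be the elliptic curve $y^2=s+s^3$, with $o=(0,0)$ as the origin of its group law. The function $y$ is a local coordinate at $o$.

A solution $(Y,Z)$ defines the map
$$(s,y)\mapsto\big(sZ(s),\,yY(s)\big),\tag{14}$$
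which extends to a holomorphic map of $\mathcal E$ into itself. It fixes $o$, and its derivative there is $Y(0)$. Write $\mathcal E(\mathbb C)=\mathbb C/\Omega$ for a lattice $\Omega$. A holomorphic self-map of this torus that fixes the origin is multiplication by its derivative. Hence $Y(0)\Omega\subseteq\Omega$. Since $Y(0)$ is real, applying this to a basis vector of $\Omega$ shows that it is an integer.

Conversely, multiplication by an integer $k$ is defined over $\mathbb R$. It commutes with $(s,y)\mapsto(s,-y)$, which is multiplication by $-1$. Its first coordinate is therefore a real rational function of $s$, and its second is $y$ times such a function. Both coordinates vanish at $o$, so the map has the form (14) with $Y,Z\in\mathcal R$. The pair $(Y,Z)$ solves the equation, and $Y(0)=k$. $\blacksquare$
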